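# Reversed and Recurring Transitions between Positional and Semantic Learning in Dot-Product Attention at Small Token Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the attention model of Cui, Behrens, Krzakala and Zdeborová, the global minimum of the empirical loss was found to pass once from a positional to a semantic mechanism as data accumulate, and the test error drops when it does. We prove that the direction, the benefit and the uniqueness of this transition can each fail in the same model. Our setting is rank-one tied softmax attention on Gaussian sentences of any fixed length $L\ge2$. The token variance is small and fixed, the sample complexity is large, and the target nearly ties the two mechanisms in population risk. For isotropic tokens the transition runs from semantic to positional below a critical weight decay. Between that value and twice that value it runs from positional to semantic but raises the test error. For an exactly tied target and an explicit interval of weight decays, we construct a single token spectrum for which the global minimum changes mechanism infinitely often and displays every finite pattern of phases at some scale of sample complexity. The lower end of this interval is sharp, and the upper end is sharp to leading order in the loss. No replica-symmetry assumption is used.

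## 1 Introduction

An attention layer can mix tokens according to their positions or according to their content. Cui, Behrens, Krzakala and Zdeborová [1] introduced a model in which the choice between these two mechanisms is a phase transition in the sample complexity $\alpha$, the number of training sentences per embedding dimension. Solving their asymptotic equations numerically, they found a threshold $\alpha_c$. The global minimum of the training loss is positional below it and semantic above it, and the test error falls at the crossing.

This suggests a general law: a learner with little data settles for positions, and with enough data it switches to content, permanently and to its advantage. The authors of [1] assert this only for the settings they probed. We ask how much of it follows from the model itself.

We keep their student, their form of target and their loss, and show that none of the three features is forced. All our results concern rank one, a small fixed token variance, large $\alpha$, and targets at or near the point where the two mechanisms have equal population risk. Our contributions are the following.

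- We expand the difference between the positional and semantic training losses, with an error that is *uniform over token spectra* (Theorem 4.2).
- For isotropic tokens, we locate a weight decay $\Lambda_1>0$ below which *more data make the layer abandon the semantic mechanism*. Between $\Lambda_1$ and $2\Lambda_1$ the transition has the direction found in [1], but it *increases the test error* (Theorem 5.1).
- For a tied target and weight decay in an interval $(\Lambda_1,\Lambda_2)$, we construct *one task whose minimizer goes through every finite pattern of positional and semantic phases* as $\alpha$ grows (Theorem 5.2). Only the token spectrum is designed, and the teacher weights remain standard Gaussian. Proposition 5.3 says in what sense the interval is optimal.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the expansion, Section 5 its consequences, and Section 6 its limitations. The proofs are in the appendices.

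## 2 Related work

**Phase transitions in attention.** The model and the positional-to-semantic transition are due to [1]. Arnaboldi et al. [2] study the competition between the two mechanisms in the population loss and under one-pass SGD. Troiani et al. [3] analyze Bayes-optimal learning in sequence multi-index models, and Lavie et al. [4] the emergence of a copy head. Under replica symmetry, Catteau, Duranthon and Zdeborová [5] find an ordered cascade of head specializations, with a re-entrant phase boundary at low regularization. We know of no earlier proof of a reversed transition, or of repeated transitions, in the model of [1].

**Non-convex empirical risks.** Replica formulas have been proved for non-convex generalized linear models under weak convexity and a stability condition [6], and Kac–Rice methods give conditions for a trivial landscape [7]. We use an elementary local expansion instead. Its overfitting term is a ridge version of the correction in Takeuchi's information criterion [8, 9].

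**Transience and irregular learning curves.** In-context learning can fade with training time, and $\ell_2$ regularization can counteract this [10]. Carroll et al. [11] relate transient behaviour to a tradeoff between loss and complexity. Empirical risk minimization can have non-monotone learning curves [12], and Chen et al. [13] design regression problems whose risk rises and falls in any prescribed order as features are added. Theorem 5.2 is in the spirit of [13], but it prescribes which minimum is global. The idea of preventing convergence by acting on widely separated scales is borrowed from examples of chaotic temperature dependence [14].

## 3 Rank-one tied attention model

Fix $L\ge2$, a unit vector $e\in\mathbb R^L$ orthogonal to $\mathbf 1$, and $\varsigma\in(0,1/L]$. Write $\Pi=I_L-\mathbf 1\mathbf 1^\top/L$.

**Sentences.** A sentence $x\in\mathbb R^{L\times d}$ has independent rows with law $\mathcal N(0,\sigma^2C)$. The positional encoding is $p=\sqrt L\,eu^\top$, where $u\in\mathbb R^d$ is a unit vector.

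**Assumption 3.1.** The matrices $C=C_d$ are deterministic, positive definite and bounded in norm uniformly in $d$, and $Cu=u$. Their empirical eigenvalue distributions converge to a law $\nu$ of mean one.

We call $\nu$ the *token spectrum*. Every compactly supported law on $[0,\infty)$ with mean one is a token spectrum. The isotropic case is $C=I_d$.

**Target and student.** Let $Q_\star\sim\mathcal N(0,I_d)$ be independent of the data, and let $A=\mathbf 1\mathbf 1^\top/L+\varsigma ee^\top$. With the softmax acting on rows, set
$$
y(x)=\Big[(1-\omega)\,\mathrm{softmax}\big(\tfrac1d xQ_\star Q_\star^\top x^\top\big)+\omega A\Big]x,
$$
$$
f_Q(x)=\mathrm{softmax}\big(\tfrac1d(x+p)QQ^\top(x+p)^\top\big)(x+p),\qquad Q\in\mathbb R^d .
$$
For $L=2$, $\varsigma=0.2$ and $C=I_d$, this is the model of [1, Section 5], with encodings of unit length in accordance with the assumption $\|p\|=\Theta(1)$ made there.

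**Training.** Given $n=\lceil\alpha d\rceil$ independent sentences, the learner minimizes
$$
\mathcal L(Q)=\sum_{\mu=1}^n\frac1{2d}\|y(x^\mu)-f_Q(x^\mu)\|^2+\frac\lambda2\|Q\|^2 .
$$
The test error is $\epsilon_g(Q)=\frac1{dL}\mathbb E_x\|y(x)-f_Q(x)\|^2$. We use the rescaled parameters
$$
\Lambda=\frac{2L^2\lambda}{\sigma^6}>0,\qquad b=\frac{L\varsigma\,\omega}{\sigma^2},\qquad \kappa=\frac\sigma{\sqrt L}.
$$
"With high probability" (w.h.p.) and $o_P(1)$ refer to $d\to\infty$ with everything else, including $\alpha$, fixed.

**Summary statistics.** Let $w_\star$ be the projection of $Q_\star$ on $u^\perp$, normalized by $w_\star^\top Cw_\star=1$. Every $Q$ can be written uniquely as
$$
Q/\sqrt d=\kappa m\,u+\theta\,w_\star+C^{-1/2}v,\qquad v\perp u,\quad v\perp C^{1/2}w_\star .
$$
We identify $Q$ with $a=(m,\theta,v)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Up to normalization, $m$ and $\theta$ are the positional and semantic overlaps of [1].

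Call $Q$ *positional* if $|m|\ge\frac12$ and $|\theta|\le\frac1{10}$, and *semantic* if $|\theta|\ge\frac12$ and $|m|\le\frac1{10}$. Learning is positional (or semantic) *at $\alpha$* if w.h.p. every global minimizer of $\mathcal L$ is. In our results the smaller overlap is in fact $O(\alpha^{-1/2})$.

## 4 Closed-form expansion of the training loss

**The two population minima.** For $z,h\in\mathbb R^L$, define
$$
\Psi(z)=\frac L{\sigma^2}\Big(\mathrm{softmax}(\sigma^2zz^\top)-\frac{\mathbf 1\mathbf 1^\top}L\Big),\qquad
\ell(z,h)=\big\|\Psi(z)-(1-\omega)\Psi(h)-b\,ee^\top\big\|_F^2 .
$$
Let $g,h\in\mathbb R^L$ and $Y\in\mathbb R^{L\times(d-2)}$ have independent standard Gaussian entries, and set
$$
X=[\,e+\kappa g,\ h,\ Y\,],\qquad R(a)=\mathbb E\,\ell(Xa,h).
$$
Asymptotically, $R$ equals $L^3\epsilon_g/\sigma^6$ (Appendix B). It depends only on $(m,\theta,|v|)$. Put $k=L-1$ and $b_0=\sqrt{k(k+3)}$.

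**Lemma 4.1.** There are $\sigma_0,c_0>0$, a radius $r_0\le\frac1{10}$ and a compact interval $\mathcal B$ around $b_0$ such that the following holds for $0<\sigma\le\sigma_0$ and $b\in\mathcal B$.

1. $R$ has local minima at $\pm a_P=\pm(m_P,0,0)$ and $\pm a_S=\pm(0,\theta_S,0)$, with $m_P,\theta_S\ge\frac9{10}$. Call their values $R_P$ and $R_S$. Outside the balls of radius $r_0$ around these four points, $R\ge\max(R_P,R_S)+c_0$.
2. For $i\in\{P,S\}$, the Hessian at $a_i$ has the form $J_i=\mathrm{diag}(J_{i,m},J_{i,\theta},H_iI_{d-2})$. Moreover $R(a_i+\delta)\ge R_i+c_0|\delta|^2$ for $|\delta|\le r_0$.
3. The gap $\Delta=R_P-R_S$ has negative derivative in $b$ and vanishes at an interior point $b_c$ of $\mathcal B$.
4. Define $G_i=\mathbb E|\nabla_z\ell(Xa_i,h)|^2$, $\tau_i=G_i/H_i$ and $W=\theta_S^2-\kappa^2m_P^2$. Then $H_P>H_S$, $\tau_S>\tau_P>0$ and $W>0$. The numbers
$$
\Lambda_1=\frac{\tau_S-\tau_P}{W}\bigg|_{b=b_c},\qquad
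\Lambda_2=\frac{\tau_S-\tau_PH_S/H_P}{\theta_S^2}\bigg|_{b=b_c}
$$
satisfy $0<\Lambda_1<\Lambda_2$.

All these quantities are continuous in $(\sigma,b)$, including at $\sigma=0$.

For $L=2$, the limits as $\sigma\to0$ are $b_c\to2$, $\Lambda_1\to1/10$ and $\Lambda_2\to77/50$. They come from the following values.

| | squared overlap | $H_i$ | $G_i$ | $\tau_i$ |
|---|---|---|---|---|
| positional | $3$ | $30$ | $108$ | $18/5$ |
| semantic | $3/2$ | $12$ | $45$ | $15/4$ |

**From now on $\sigma\in(0,\sigma_0]$ is fixed.** We write $\Omega$ for the interval of values of $\omega$ corresponding to $\mathcal B$, and $\omega_c$ for the value corresponding to $b_c$.

**The loss gap.** Let $F_i$ be the minimum of $2L^2\mathcal L/(\sigma^6d)$ over the ball $|a-a_i|\le r_0$. Define
$$
\Gamma(\alpha)=2\alpha\Delta+\Gamma_\infty+\int\varphi(\alpha c)\,\nu(dc),\qquad \Gamma_\infty=\tau_S-\tau_P-\Lambda W, \tag{1}
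$$
where
$$
\varphi(t)=\frac{\tau_P}{1+H_Pt/\Lambda}-\frac{\tau_S-\Lambda\theta_S^2}{1+H_St/\Lambda}.
$$
Put $\varepsilon_\alpha=\log\alpha/\sqrt\alpha$.

**Theorem 4.2.** Fix $\Lambda>0$. There are constants $K$ and $\alpha_0$, *independent of the token spectrum* and of $\omega\in\Omega$, such that for every $\alpha\ge\alpha_0$ the following holds w.h.p.

1. Every global minimizer lies within distance $K/\sqrt\alpha$ of $\pm a_P$ or $\pm a_S$.
2. $|2(F_P-F_S)-\Gamma(\alpha)|\le K\varepsilon_\alpha$.
3. If $C=I_d$, a global minimizer near $\pm a_i$ satisfies
$$
\Big|\frac{L^3}{\sigma^6}\epsilon_g-R_i-\frac{\tau_i}{2\alpha}\Big|\le \frac{K\sqrt{\varepsilon_\alpha}}\alpha .
$$

In particular, learning is semantic at $\alpha$ if $\Gamma(\alpha)>K\varepsilon_\alpha$, and positional if $\Gamma(\alpha)<-K\varepsilon_\alpha$.

By the first part, the overlaps take no intermediate values, so every change of mechanism is discontinuous. Formula (1) balances population risk, weight decay and overfitting. With isotropic tokens, fitting sample noise lowers $F_i$ by about $\tau_i/2$, which favours the semantic minimum. Weight decay favours the positional minimum, whose weights are smaller. With anisotropic tokens, minimum $i$ starts to use a direction of variance $c$ when $\alpha\approx\Lambda/(H_ic)$. Since $H_P\ne H_S$, the two minima start at different sample complexities.

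Lemma 4.1 is proved in Appendix A and Theorem 4.2 in Appendix B.

## 5 Reversed and recurring phase transitions

**Direction of the transition.** For isotropic tokens the integral in (1) is $O(1/\alpha)$. The candidate threshold is therefore
$$
\alpha_c(\omega)=-\frac{\Gamma_\infty}{2\Delta}.
$$
For $\Lambda\ne\Lambda_1$, it diverges as a positive multiple of $(\Lambda-\Lambda_1)/(\omega_c-\omega)$ when $\omega\to\omega_c$.

**Theorem 5.1.** Let $0<\sigma\le\sigma_0$, $C=I_d$, $\Lambda\ne\Lambda_1$ and $\eta\in(0,1)$. There is $\alpha_1$ such that the following holds for all $\omega$ sufficiently close to $\omega_c$.

1. If $\Lambda<\Lambda_1$ and $\omega>\omega_c$, learning is **semantic** at every $\alpha\in[\alpha_1,(1-\eta)\alpha_c]$ and **positional** at every $\alpha\ge(1+\eta)\alpha_c$.
2. If $\Lambda>\Lambda_1$ and $\omega<\omega_c$, learning is positional on the first range and semantic on the second.
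3. In case 2, suppose that $\eta$ is small enough in terms of the fixed parameters. If $\Lambda<2\Lambda_1$, the test error at $(1+\eta)\alpha_c$ is w.h.p. **larger** than at $(1-\eta)\alpha_c$. If $\Lambda>2\Lambda_1$, it is w.h.p. smaller.

The case $\Lambda>2\Lambda_1$ is the behaviour predicted in [1]. Near the tie, then, the positional mechanism comes first because of weight decay. When the weight decay is too weak, the semantic minimum wins by overfitting more, and it loses once that advantage is outweighed by the population gap.

**Every pattern of phases in one task.** Our main result shows that, even where isotropic tokens give the order found in [1], the spectrum can impose any other.

**Theorem 5.2.** Let $0<\sigma\le\sigma_0$, $\Lambda_1<\Lambda<\Lambda_2$ and $\omega=\omega_c$. There is a token spectrum $\nu$ with the following property. For any two disjoint compact sets $I_P,I_S\subset(0,\infty)$, there are arbitrarily large $N$ such that
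$$
\text{learning is positional at every }\alpha\in NI_P\ \text{ and semantic at every }\alpha\in NI_S. \tag{2}
$$
In particular, the mechanism changes infinitely often as $\alpha\to\infty$.

For each such triple $(I_P,I_S,N)$, statement (2) also holds for a spectrum supported on finitely many strictly positive values, and for all $\omega$ in a neighbourhood of $\omega_c$.

Thus no bound on the number of transitions, and no restriction on their order, holds across the covariances allowed in [1]. The second part shows that a given finite pattern does not require an exact tie.

**Limits of the construction.** Both ends of the interval $(\Lambda_1,\Lambda_2)$ mark a real change of behaviour.

**Proposition 5.3.** Let $0<\sigma\le\sigma_0$ and $\omega\in\Omega$.

1. If $\Lambda<\Lambda_1$ or $\omega\ne\omega_c$, then for every spectrum the mechanism is the same at all sufficiently large $\alpha$.
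2. If $\Lambda>\Lambda_2$ and $\omega$ is close enough to $\omega_c$, then $\Gamma$ is convex for every spectrum. If learning is positional at $\alpha'$ and at $\alpha''$, with $\alpha_0\le\alpha'<\alpha''$, then at each $\alpha\in[\alpha',\alpha'']$ we have $F_P-F_S\le K\varepsilon_{\alpha'}$ w.h.p.
3. If $\Lambda_1<\Lambda<\Lambda_2$ and $\omega=\omega_c$, there is $c_1>0$ with the following property. For every large $\alpha'$, some spectrum makes learning positional at $\alpha'$ and $3\alpha'$, while $F_P-F_S\ge c_1$ w.h.p. at $2\alpha'$.

So a semantic phase between two positional phases can win by a fixed margin just below $\Lambda_2$, and by at most a vanishing margin above it. The results of this section are proved in Appendix C.

## 6 Limitations

The variance bound $\sigma_0$ is not explicit, and our results say nothing for $\alpha<\alpha_0$. They do not contradict the computations of [1], which use $\sigma=0.5$ and moderate $\alpha$. The target is near the tie, and its positional part has rank one beyond the uniform matrix and is aligned with the encodings.

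We bound the smaller overlap by $O(\alpha^{-1/2})$ but do not prove that it vanishes. Theorem 5.1 locates the transition up to a factor $1\pm\eta$ and does not prove uniqueness inside that window. The overlaps jump by an amount of order one, whereas the change in test error is of order $1/\alpha_c$. The spectrum with infinitely many transitions has a tuned atom at zero and widely separated scales. Finally, we study global minima and not training dynamics.

## Conclusion

Near the tie between positional and semantic attention, and at small token variance, the mechanism selected by the training loss is governed by the explicit function (1). It shows that the transition of [1] can be reversed, can harm generalization, and can recur in any pattern. A general theorem asserting a single, beneficial emergence of semantic attention must therefore restrict the parameters of the model. It remains open whether spectra of real token embeddings produce repeated transitions.

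## Appendix A: Proof of Lemma 4.1

With $\zeta\sim\mathcal N(0,I_L)$ independent of $(g,h)$, let
$$
\rho(m,\theta,s)=\mathbb E\,\ell\big(m(e+\kappa g)+\theta h+s\zeta,\ h\big),
$$
so that $R(a)=\rho(m,\theta,|v|)$. The loss $\ell$ is even in $z$ and in $h$ separately. Hence $\rho$ is even in each of its three arguments.

We can write
$$
\Psi(z)=L\int_0^1D\,\mathrm{softmax}(t\sigma^2zz^\top)[zz^\top]\,dt .
$$
All derivatives of the softmax are bounded. So $\Psi$ extends smoothly to $\sigma=0$, where $\Psi(z)=zz^\top\Pi$, and its derivatives grow polynomially in $z$, uniformly for $\sigma\le1$. It follows that $\rho$ is jointly smooth in $(\sigma,b,m,\theta,s)$.

### A.1 The landscape at $\sigma=0$

At $\sigma=0$ we have $\kappa=\omega=0$. Up to terms independent of $z$,
$$
\ell=|z|^2|\Pi z|^2-2(z\cdot h)(z\cdot\Pi h)-2b(z\cdot e)^2 . \tag{3}
$$
Put $q=\theta^2+s^2$. Then $z\sim\mathcal N(me,qI_L)$, and Gaussian moments give
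$$
\mathbb E|z|^2|\Pi z|^2=b_0^2q^2+(2k+5)qm^2+m^4,
$$
$$
\mathbb E(z\cdot h)(z\cdot\Pi h)=b_0^2\theta^2+ks^2+m^2,\qquad \mathbb E(z\cdot e)^2=q+m^2 .
$$
Therefore
$$
\rho=\text{const}+b_0^2q^2+(2k+5)qm^2+m^4-2(b_0^2+b)q-2(1+b)m^2+2k(k+2)s^2 .
$$
Minimizing along the $m$-axis and the $\theta$-axis gives
$$
m_P^2=1+b,\qquad \theta_S^2=1+b/b_0^2,\qquad \Delta=(b_0^2-1)(1-b^2/b_0^2). \tag{4}
$$
At $b=b_0$ we can complete the square:
$$
\rho=\text{const}+(b_0q+m^2-1-b_0)^2+(2k+5-2b_0)\,qm^2+2k(k+2)s^2 . \tag{5}
$$
Since $k+1\le b_0<k+\frac32$, all three terms are nonnegative. They vanish together exactly at $\pm(m_P,0,0)$ and $\pm(0,\theta_S,0)$, and the Hessian is positive definite at these points. The second derivatives in $s$ are
$$
H_P=2\big((2k+3)b_0+5\big),\qquad H_S=4k(k+2).
$$
The bound $b_0\ge k+1$ gives $H_P>H_S$.

### A.2 The overfitting coefficients at $\sigma=0$, $b=b_0$

Write $h_e=h\cdot e$. By (3),
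$$
\nabla_z\ell=2|\Pi z|^2z+2|z|^2\Pi z-2(z\cdot\Pi h)h-2(z\cdot h)\Pi h-4b_0(z\cdot e)e .
$$

At $z=m_Pe$, this equals $2m_P[2e-h_e(h+\Pi h)]$. The bracket has second moment $8$ along $e$, $1$ along $\mathbf 1$, and $4$ along each of the other $k-1$ directions. Hence
$$
G_P=4(1+b_0)(4k+5).
$$

At $z=\theta_Sh$, let $U=|\Pi h|^2\sim\chi^2_k$ and $V=|h|^2-U\sim\chi^2_1$, which are independent. The gradient equals $2\theta_S[Z/b_0-2b_0h_ee]$, where $Z=Uh+(U+V)\Pi h$. We have
$$
\mathbb E|Z|^2=\mathbb E[4U^3+5U^2V+UV^2]=k(4k^2+29k+45),
$$
$$
\mathbb E[h_e\,Z\cdot e]=\mathbb E[h_e^2(2U+V)]=2k+5 .
$$
Hence $G_S=4(1+1/b_0)\Upsilon$, where
$$
\Upsilon=\frac{4k^2+29k+45}{k+3}-4(2k+5)+4k(k+3)=4k(k+2)-3-\frac6{k+3}.
$$

The inequality $\tau_S>\tau_P$ is now equivalent to
$$
\Upsilon\,(2k+3+5/b_0)>(8k+10)k(k+2).
$$
For $k=1$ it reads $225/4>54$. For $k\ge2$, use $\Upsilon\ge4k(k+2)-\frac92\ge3k(k+\frac32)\ge3kb_0$. The left side then exceeds the right side by at least $2k^2+10k-\frac{27}2>0$.

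At $\sigma=0$ we have $W=\theta_S^2$. So $\tau_S>\tau_P$ and $H_P>H_S$ give $0<\Lambda_1<\Lambda_2$.

### A.3 Large weights

Take $|b-b_0|\le1$ and $\sigma$ small, so that $R(0)$ is uniformly bounded. Relabel the tokens so that $e_1>0>e_2$. For $z=Xa$, consider the event
$$
E_a=\{|z_1|\ge t,\ |z_1-z_2|\ge t,\ |h|\le t_0\},
$$
where $t_0$ is chosen so that $\mathbb P(|h|\le t_0)\ge\frac78$. Both $z_1$ and $z_1-z_2$ are Gaussian with second moment at least $e_1^2|a|^2$. So for each $t$ there is $K_0$, independent of $\sigma$, such that $\mathbb P(E_a)\ge\frac34$ whenever $|a|\ge K_0$.

Let $\mathsf S=\mathrm{softmax}(\sigma^2zz^\top)$, so that $L\mathsf S_{1j}=1+\sigma^2\Psi(z)_{1j}$. If $\|\Psi(z)\|_F\le1/(2\sigma^2)$, then on $E_a$
$$
\sigma^2t^2\le|\log(\mathsf S_{11}/\mathsf S_{12})|\le4\sigma^2\|\Psi(z)\|_F .
$$
Thus $\|\Psi(z)\|_F\ge\min\{t^2/4,\,1/(2\sigma^2)\}$ on $E_a$. The target term in $\ell$ is bounded on $E_a$, independently of $t$ and $\sigma$. Choosing $t$ large and then $\sigma_0$ small, we obtain
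$$
\ell(Xa,h)\ge2(R(0)+1)\quad\text{on }E_a. \tag{6}
$$
In particular, $R(a)\ge R(0)+1$ for $|a|\ge K_0$.

### A.4 Perturbation

As $(\sigma,b)\to(0,b_0)$, the function $\rho$ converges to (5) in $C^2$ on compact sets. Choose $r_0\le\frac1{10}$ so that (5) is strongly convex on the balls of radius $2r_0$ around its four minima.

For nearby $(\sigma,b)$, the implicit function theorem gives a unique critical point in each ball, depending smoothly on the parameters. By evenness and uniqueness it stays on its axis. By evenness its Hessian is diagonal. Strong convexity gives part 2. Uniform convergence on $\{|a|\le K_0\}$, together with A.3, gives part 1.

By (4), $\Delta=0$ and $\partial_b\Delta<0$ at $(0,b_0)$. This gives part 3, after choosing $\mathcal B$ and then $\sigma_0$ small. The strict inequalities of part 4 persist by continuity. ∎

## Appendix B: Proof of Theorem 4.2

Constants $K$, and those in $O(\cdot)$, may change from line to line. They depend on $L,e,\varsigma,\sigma,\Lambda$, but not on $d,\alpha,\nu$ or $b\in\mathcal B$. We take $\alpha_0\ge9$ large in terms of them. Since $\sigma>0$ is fixed,
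$$
0\le\ell\le K,\qquad|\nabla_z\ell|\le K|z|,\qquad\|\nabla_z^2\ell\|\le K(1+|z|^2), \tag{7}
$$
uniformly in $h$.

Write $\mathbb E_n$ for the empirical mean. Besides Hoeffding's inequality, we use three standard facts [15, 16].

- **Bernstein's inequality.** If $\mathbb E|\psi|^j\le\frac{j!}2\,V_0\,c^{j-2}$ for all $j\ge2$, then $|(\mathbb E_n-\mathbb E)\psi|\le\sqrt{2V_0t/n}+ct/n$ with probability at least $1-2\exp(-t)$.
- **The VC inequality.** For a class of sets of VC dimension at most $D$, all empirical frequencies are within $K\sqrt{D/n}$ of their probabilities, with probability at least $1-\exp(-D)$.
- **The norm of a Gaussian matrix.** An $Ln\times d$ standard Gaussian matrix has norm at most $\sqrt{Ln}+2\sqrt d$ w.h.p.

### B.1 Reduction

Let $\mathsf T$ and $\mathsf S$ be the attention matrices of the target and the student. They are bounded, and $y-f_Q=(\mathsf T-\mathsf S)x-\mathsf Sp$. Uniformly in $Q$,
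$$
\Big|\tfrac1d\|y-f_Q\|^2-\sigma^2\|\mathsf T-\mathsf S\|_F^2\Big|\le K\Big(\big\|\tfrac1dxx^\top-\sigma^2I_L\big\|+\tfrac{\|x\|+1}d\Big).
$$
The right side has mean tending to zero.

Put $g=xu/\sigma$ and $h=xw_\star/\sigma$, and let $Y$ represent the map $v\mapsto xC^{-1/2}v/\sigma$. Given $Q_\star$, these have independent standard Gaussian entries, and $(x+p)Q/\sqrt d=\sigma Xa$.

The target field is $xQ_\star/\sqrt d=\sigma[(1+o_P(1))h+o_P(1)g]$, with coefficients depending only on $Q_\star$. Since $\mathsf T$ is a bounded continuous function of this field, replacing the field by $\sigma h$ changes $\mathsf T$ by $o(1)$ in mean.

Finally, $\|Q\|^2/d=a^\top Ba$, where $B=\kappa^2\oplus C^{-1}|_{u^\perp}$. Writing $R_n(a)=\mathbb E_n\ell(Xa,h)$, we obtain, uniformly in $a$,
$$
F(a):=\frac{2L^2\mathcal L}{\sigma^6d}=\alpha R_n(a)+\frac\Lambda2a^\top Ba+o_P(1),\qquad \frac{L^3}{\sigma^6}\epsilon_g=R(a)+o_P(1). \tag{8}
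$$

The spectrum now enters only through $B$. Its norm may be large, but its first two diagonal entries are $\kappa^2$ and $|w_\star|^2=1+o_P(1)$. In particular, $a_i^\top Ba_i\le K$ w.h.p. This is the source of the uniformity in $\nu$. Since $F$ is even, we need only consider the balls around $+a_P$ and $+a_S$.

### B.2 Localization

By the Gaussian norm bound, w.h.p.
$$
\mathbb E_n|Xa|^2\le K|a|^2\quad\text{for all }a. \tag{9}
$$
By (7), (9) and Cauchy–Schwarz, $R_n$ and $R$ are $K$-Lipschitz on $\{|a|\le K_0\}$. Hoeffding's inequality on a net of mesh $1/\alpha$ then gives $|R_n-R|\le K\sqrt{\log\alpha/\alpha}$ on this ball, w.h.p.

Each event $E_a$ is a fixed set intersected with a Boolean combination of four half-spaces in $\mathbb R^{Ld}$. These events therefore form a class of VC dimension at most $Kd$. For $\alpha\ge\alpha_0$, w.h.p. every $E_a$ with $|a|\ge K_0$ has empirical frequency at least $\frac12$. By (6), $R_n(a)\ge R(0)+1$ for all such $a$.

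We may assume $c_0\le1$. By Lemma 4.1, outside the four balls of radius $r_0$ we then have
$$
F\ge\alpha\big(\max_iR_i+c_0/2\big)-1 .
$$
On the other hand, $F(a_i)\le\alpha R_i+K$ w.h.p., by the law of large numbers. So every global minimizer lies in one of the balls.

### B.3 A uniform quadratic approximation

Fix $i$, and drop it from $J,H,G,\tau$. For $|\delta|\le1$ and $z=Xa_i$, let
$$
\psi_\delta=\ell(z+X\delta,h)-\ell(z,h)-\nabla_z\ell(z,h)\cdot X\delta .
$$
By (7), we have the two bounds
$$
|\psi_\delta|\le K(1+|z|^2+|X\delta|^2)|X\delta|^2,\qquad|\psi_\delta|\le K(|z|+|X\delta|)|X\delta| .
$$
The first gives $\|\psi_\delta\|_{L^4}\le K|\delta|^2$. The second gives $\|\psi_\delta\|_{L^j}\le Kj|\delta|$ for all $j\ge1$. By Cauchy–Schwarz, for $j\ge2$,
$$
\mathbb E|\psi_\delta|^j\le(\mathbb E\psi_\delta^4)^{1/2}(\mathbb E|\psi_\delta|^{2j-4})^{1/2}\le j!\,K|\delta|^4(K|\delta|)^{j-2}.
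$$

Take an $\alpha^{-2}$-net of the unit ball with at most $(3\alpha^2)^d$ points, and apply Bernstein's inequality at each point with $t=2d\log(3\alpha^2)$. By (7) and (9), $\mathbb E_n\psi_\delta$ and $\mathbb E\psi_\delta$ are $K$-Lipschitz in $\delta$. Hence w.h.p., for all $|\delta|\le1$,
$$
|(\mathbb E_n-\mathbb E)\psi_\delta|\le K\Big(|\delta|^2\sqrt{\tfrac{\log\alpha}\alpha}+|\delta|\tfrac{\log\alpha}\alpha+\alpha^{-2}\Big)\le K\varepsilon_\alpha\Big(|\delta|^2+\frac1\alpha\Big). \tag{10}
$$
Since $\nabla R(a_i)=0$, Taylor's formula for $\rho$ gives
$$
\mathbb E\psi_\delta=R(a_i+\delta)-R_i=\tfrac12\delta^\top J\delta+O(|\delta|^3).
$$

Let $\gamma=\nabla R_n(a_i)$. Its first two coordinates are averages of centered variables whose laws do not depend on $d$, so they are $o_P(1)$. The field $Xa_i$ does not involve $Y$. Given $Q_\star$ and all the $(g^\mu,h^\mu)$, the other coordinates of $\gamma$ therefore have law
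$$
\mathcal N\Big(0,\frac{G_n}nI_{d-2}\Big),\qquad G_n=\mathbb E_n|\nabla_z\ell(Xa_i,h)|^2=G+o_P(1). \tag{11}
$$
In particular, $|\gamma|^2=G/\alpha+o_P(1)$.

Define
$$
\mathcal Q_J(\delta)=\alpha\gamma\cdot\delta+\frac\alpha2\delta^\top J\delta+\frac\Lambda2(a_i+\delta)^\top B(a_i+\delta).
$$
By (8) and (10), w.h.p. for all $|\delta|\le r_0$,
$$
|F(a_i+\delta)-\alpha R_i-\mathcal Q_J(\delta)|\le K\alpha|\delta|^3+K\varepsilon_\alpha(\alpha|\delta|^2+1). \tag{12}
$$

Let $a_i+\hat\delta$ be any minimizer of $F$ in the ball. Comparing it with $a_i$, and using (10), Lemma 4.1(2) and $B\succeq0$, we get
$$
\alpha(c_0-K\varepsilon_\alpha)|\hat\delta|^2-K\sqrt\alpha\,|\hat\delta|\le K .
$$
So $|\hat\delta|\le K/\sqrt\alpha$, which proves part 1.

The minimizer $\delta_J$ of $\mathcal Q_J$ obeys the same bound, by comparison with $\delta=0$. The error in (12) is thus at most $K\varepsilon_\alpha$ at both points. The Hessian of $\mathcal Q_J$ is at least $2c_0\alpha I$, so
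$$
|F_i-\alpha R_i-\min\mathcal Q_J|\le K\varepsilon_\alpha,\qquad\alpha|\hat\delta-\delta_J|^2\le K\varepsilon_\alpha . \tag{13}
$$

### B.4 Evaluating the quadratic problem

Let $\mathcal Q_H$ be $\mathcal Q_J$ with $J$ replaced by $HI_d$. Its minimizer is
$$
\delta_H=-M(\alpha\gamma+\Lambda Ba_i),\qquad M=(\alpha HI_d+\Lambda B)^{-1}.
$$
Let $\xi$ be either of the first two coordinate vectors. By (11), $\xi^\top M\gamma=o_P(1)$. Since $0\preceq MB\preceq B/(\alpha H)$, Cauchy–Schwarz gives
$$
|\xi^\top MBa_i|\le\frac{(\xi^\top B\xi)^{1/2}(a_i^\top Ba_i)^{1/2}}{\alpha H}\le\frac K\alpha .
$$
So the first two coordinates of $\delta_H$ are $O(1/\alpha)$ w.h.p. The matrix $J-HI_d$ acts only on these coordinates, and hence $|\nabla\mathcal Q_J(\delta_H)|=\alpha|(J-HI_d)\delta_H|\le K$. By strong convexity,
$$
|\delta_J-\delta_H|\le K/\alpha,\qquad|\min\mathcal Q_J-\min\mathcal Q_H|\le K/\alpha . \tag{14}
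$$

Direct substitution gives
$$
2\min\mathcal Q_H=\Lambda\alpha H\,a_i^\top BMa_i-\alpha^2\gamma^\top M\gamma-2\alpha\Lambda\,\gamma^\top MBa_i .
$$
The last term is $o_P(1)$ by (11), because $\|\Lambda MB\|\le1$. Put
$$
D_i=\int\frac{\alpha H_ic}{\Lambda+\alpha H_ic}\,\nu(dc).
$$
By (11) and $\|M\|\le1/(\alpha H)$,
$$
\alpha^2\gamma^\top M\gamma=\frac{\alpha^2G}n\operatorname{tr}M+o_P(1)=\tau_iD_i+o_P(1).
$$

It remains to evaluate the first term. For $i=P$, the vector $a_P$ is an eigenvector of $B$ with eigenvalue $\kappa^2$, and the term equals $\Lambda\kappa^2m_P^2+O(1/\alpha)$. For $i=S$, it equals
$$
\Lambda\theta_S^2\;w_\star^\top\,\alpha H_SC(\Lambda I_d+\alpha H_SC)^{-1}w_\star=\Lambda\theta_S^2D_S+o_P(1),
$$
by concentration of quadratic forms in $Q_\star$. Combining these with (13) and (14),
$$
2(F_P-F_S)=2\alpha\Delta+\Lambda\kappa^2m_P^2-\tau_PD_P+(\tau_S-\Lambda\theta_S^2)D_S+O(\varepsilon_\alpha).
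$$
Substituting $D_i=1-\int(1+\alpha H_ic/\Lambda)^{-1}\nu(dc)$ turns the main term into $\Gamma(\alpha)$. This proves part 2.

If $C=I_d$, then $\|B\|\le K$, and so $\delta_H=-\gamma/H+O(1/\alpha)$ in norm. By (13) and (14), $|\hat\delta+\gamma/H|\le K\sqrt{\varepsilon_\alpha/\alpha}$. The first two coordinates of $\gamma$ are $o_P(1)$, so
$$
R(a_i+\hat\delta)-R_i=\frac{|\gamma|^2}{2H}+O\Big(\frac{\sqrt{\varepsilon_\alpha}}\alpha\Big)=\frac\tau{2\alpha}+O\Big(\frac{\sqrt{\varepsilon_\alpha}}\alpha\Big).
$$
Together with (8), this proves part 3. ∎

## Appendix C: Proofs for Section 5

In this appendix $K$ and $\alpha_0$ are the constants of Theorem 4.2.

### C.1 Proof of Theorem 5.1

For $\nu=\delta_1$, formula (1) becomes
$$
\Gamma(\alpha)=\Gamma_\infty(1-\alpha/\alpha_c)+O(1/\alpha).
$$
As $\omega\to\omega_c$, we have $\Gamma_\infty\to W(\Lambda_1-\Lambda)\ne0$, with $W$ evaluated at $\omega_c$. The sign of $\Delta$ is that of $\omega_c-\omega$, so $\alpha_c\to+\infty$ in both cases 1 and 2.

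Outside the window $(1\pm\eta)\alpha_c$, the main term has absolute value at least $\eta|\Gamma_\infty|$. This exceeds $K\varepsilon_\alpha+O(1/\alpha)$ for all $\alpha\ge\alpha_1$, where $\alpha_1$ does not depend on $\omega$ near $\omega_c$. Parts 1 and 2 follow from Theorem 4.2.

For part 3, Theorem 4.2(3) gives, w.h.p.,
$$
\frac{2\alpha_cL^3}{\sigma^6}\Big[\epsilon_g\big|_{(1+\eta)\alpha_c}-\epsilon_g\big|_{(1-\eta)\alpha_c}\Big]
=-2\alpha_c\Delta+\frac{\tau_S}{1+\eta}-\frac{\tau_P}{1-\eta}+O(\sqrt{\varepsilon_{\alpha_c}}).
$$
We have $-2\alpha_c\Delta=\Gamma_\infty$ and $\tau_S-\tau_P\to W\Lambda_1$. So the right side tends to $W(2\Lambda_1-\Lambda)+O(\eta)$ as $\omega\to\omega_c$. For small $\eta$, this has the sign of $2\Lambda_1-\Lambda$. ∎

### C.2 A density lemma

Put $r=H_P/H_S>1$ and $\beta=(\tau_S-\Lambda\theta_S^2)/\tau_P$. Then
$$
\varphi(\Lambda t/H_S)=\tau_P\Big(\frac1{1+rt}-\frac\beta{1+t}\Big),\qquad\varphi(0)=\tau_P(1-\beta)=\Lambda\kappa^2m_P^2-\Gamma_\infty . \tag{15}
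$$
At $\omega=\omega_c$, the condition $\Lambda<\Lambda_2$ is equivalent to $\beta>1/r$. The condition $\Lambda>\Lambda_1$ is equivalent to $\Gamma_\infty<0$, and by (15) it implies $\beta<1$.

**Lemma C.1.** Suppose $1/r<\beta<1$, and let $I\subset(0,\infty)$ be a compact interval. Finite combinations of the functions $t\mapsto\varphi(ct)$, $c>0$, with *nonnegative* coefficients are uniformly dense in the continuous functions on $I$.

*Proof.* Suppose not. By the Hahn–Banach and Riesz theorems, there is a nonzero finite signed measure $\mu$ on $I$ such that $\int\varphi(ct)\,\mu(dt)\ge0$ for all $c>0$. Let
$$
\hat\mu(c)=\int\frac{\mu(dt)}{1+ct}.
$$
By (15), $\hat\mu(rc)\ge\beta\hat\mu(c)$. For each $c>0$, the sequence $\beta^{-j}\hat\mu(r^jc)$ is therefore nondecreasing in $j\in\mathbb Z$.

This sequence tends to $0$ as $j\to-\infty$, because $\hat\mu$ is bounded and $\beta<1$. It also tends to $0$ as $j\to+\infty$, because $\hat\mu(c)=O(1/c)$ and $\beta r>1$. So it vanishes identically, and $\hat\mu\equiv0$.

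Expanding $\hat\mu$ at $c=0$ shows that all moments of $\mu$ vanish. Hence $\mu=0$, a contradiction. ∎

The lemma has a simple interpretation. If $s\in(0,1)$ solves $r^{-s}=\beta$, then $\int_0^\infty\varphi(ct)\,c^{s-1}dc=0$ for every $t>0$. A power-law density of eigenvalues with this exponent favours neither mechanism at any sample complexity, and it can be perturbed in either direction.

### C.3 Proof of Theorem 5.2

**Cancelling the constant.** Let $\chi=\Lambda\kappa^2m_P^2/\varphi(0)$. By (15), $\chi\in(0,1)$ and $\Gamma_\infty+(1-\chi)\varphi(0)=0$. Since $\Delta=0$, any spectrum of the form $\nu=(1-\chi)\delta_0+\chi\nu_+$ has
$$
\Gamma(\alpha)=\chi\int\varphi(\alpha c)\,\nu_+(dc). \tag{16}
$$

**One block for each pattern.** Consider all pairs of disjoint, nonempty, finite unions of closed intervals with positive rational endpoints. List them as $(I_P^j,I_S^j)_{j\ge1}$, with each pair appearing infinitely often. Every pair of disjoint compact subsets of $(0,\infty)$ is contained in one of these pairs.

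Apply Lemma C.1 to a continuous function equal to $1$ on $I_S^j$ and to $-1$ on $I_P^j$, and normalize the coefficients. This gives a finitely supported probability measure $\mu_j$ on $(0,\infty)$ and a margin $\eta_j\in(0,\|\varphi\|_\infty]$ such that
$$
\int\varphi(ct)\,\mu_j(dc)\ \ge\eta_j\ \text{ on }I_S^j,\qquad\int\varphi(ct)\,\mu_j(dc)\ \le-\eta_j\ \text{ on }I_P^j . \tag{17}
$$

**Weights.** Let $\pi_1=\frac14$ and $\pi_{j+1}=\pi_j\eta_j/(8\|\varphi\|_\infty)$. Then $\sum_{j\ge1}\pi_j\le\frac12$ and
$$
\|\varphi\|_\infty\sum_{l>j}\pi_l\le\frac{\pi_j\eta_j}4 . \tag{18}
$$
Put $\pi_0=1-\sum_{j\ge1}\pi_j$.

**Scales.** Let $\tilde\mu_j$ be the image of $\mu_j$ under $c\mapsto c/N_j$. Choose $N_j\ge j$ successively, so large that $\tilde\mu_j$ is supported in $(0,\frac12]$ and every $\alpha\in N_j(I_P^j\cup I_S^j)$ satisfies two conditions:

- (a) $|\varphi(\alpha c)|\le\pi_j\eta_j/4$ whenever $c\ge\frac12$ or $c$ is in the support of some $\tilde\mu_l$ with $l<j$;
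- (b) $\alpha\ge\alpha_0$ and $K\varepsilon_\alpha<\chi\pi_j\eta_j/2$.

Condition (a) can be met because $\varphi$ vanishes at infinity. Condition (b) can be met before the spectrum is complete, because $K$ and $\alpha_0$ do not depend on it.

**The spectrum.** Set
$$
\nu_+=\pi_0\delta_{c_\star}+\sum_{j\ge1}\pi_j\tilde\mu_j,
$$
with $c_\star$ chosen so that $\nu$ has mean one. The sum contributes at most $\frac14$ to the mean of $\nu_+$, and that mean must be $1/\chi>1$. So $c_\star\ge\frac34$, and $\nu$ is a compactly supported token spectrum.

Let $\alpha=N_jt$ with $t\in I_P^j\cup I_S^j$. By (16), (18) and (a),
$$
\Big|\Gamma(\alpha)-\chi\pi_j\int\varphi(ct)\,\mu_j(dc)\Big|\le\frac{\chi\pi_j\eta_j}2 .
$$
By (17) and (b), $\Gamma>K\varepsilon_\alpha$ on $N_jI_S^j$ and $\Gamma<-K\varepsilon_\alpha$ on $N_jI_P^j$. Theorem 4.2 gives (2). Each pair occurs for infinitely many $j$, so $N$ can be taken arbitrarily large.

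**Finite spectra.** For fixed $j$, these are strict inequalities on a compact set of values of $\alpha$. On such a set, $\Gamma$ changes uniformly little under small changes of $\omega$ and small weak perturbations of $\nu$. Approximate $\nu$ by a measure with finitely many strictly positive atoms, and rescale it to have mean one. The inequalities persist, and so does (2). ∎

### C.4 Proof of Proposition 5.3

*Part 1.* If $\omega\ne\omega_c$, then $\Delta\ne0$, and $\Gamma(\alpha)$ tends to $+\infty$ or to $-\infty$. If $\omega=\omega_c$ and $\Lambda<\Lambda_1$, then $\Gamma_\infty>0$. Dominated convergence and (15) give
$$
\lim_{\alpha\to\infty}\Gamma(\alpha)=(1-\nu\{0\})\,\Gamma_\infty+\nu\{0\}\,\Lambda\kappa^2m_P^2>0 .
$$
In both cases Theorem 4.2 determines the mechanism at all large $\alpha$.

*Part 2.* Here $\beta\le1/r$ for $\omega$ near $\omega_c$. Since $1+rt\le r(1+t)$,
$$
\frac{d^2}{dt^2}\Big(\frac1{1+rt}-\frac\beta{1+t}\Big)=\frac{2r^2}{(1+rt)^3}-\frac{2\beta}{(1+t)^3}\ge\frac{2(1/r-\beta)}{(1+t)^3}\ge0 .
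$$
So $\varphi$ and $\Gamma$ are convex. Suppose learning is positional at $\alpha'$ and $\alpha''$. Since $\varepsilon_\alpha$ decreases for $\alpha\ge9$, Theorem 4.2 gives $\Gamma\le K\varepsilon_{\alpha'}$ at both points, and hence between them. A second application of Theorem 4.2 gives $2(F_P-F_S)\le2K\varepsilon_{\alpha'}$ w.h.p.

*Part 3.* Take $\mu$ and a margin $\eta'>0$ as in (17), for $I_P=\{1,3\}$ and $I_S=\{2\}$. Let $\tilde\mu$ be the image of $\mu$ under $c\mapsto c/\alpha'$. In (16), take $\nu_+=\frac12\delta_{c_\star}+\frac12\tilde\mu$, with $c_\star$ fixing the mean; for large $\alpha'$ we have $c_\star\ge1$. Then for $t\in\{1,2,3\}$,
$$
\Gamma(\alpha't)=\frac\chi2\int\varphi(ct)\,\mu(dc)+O(1/\alpha').
$$
For large $\alpha'$, Theorem 4.2 gives the claim with $c_1=\chi\eta'/8$. ∎
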